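# The Computational Frontier of Reinforcement Learning with Stepwise Fairness Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Decisions about credit, hiring and admission change the populations they act on, and it is natural to require group fairness at every time step. The known learning algorithms for this setting solve a nonconvex program at each policy update, and it has been unclear what can be achieved in polynomial time. We answer this question for a general class of fairness notions defined by the confusion matrices of the groups. For each notion, we give a finite-dimensional formula for the smallest violation that an efficient algorithm can guarantee while earning a given fraction of the optimal fair reward. A linear program followed by a simple rounding attains the formula. No polynomial-time algorithm does better unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$. In particular, a notion is tractable exactly when its fair set is convex. Demographic parity is tractable, and equalized opportunity is not. For the latter, half of the optimal reward can be earned with exact fairness. If qualification rates are unrestricted, earning any larger fraction is NP-hard even when true positive rates may differ by $0.99$.

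## 1 Introduction

Lenders and employers meet the same people repeatedly, and today's decisions affect who is qualified tomorrow. Deng, Sun, Wu, Zhang and Parkes [7] model this as episodic reinforcement learning (RL) with *stepwise fairness constraints*. The decision maker maximizes total reward subject to demographic parity (DP) or equalized opportunity (EqOpt) at each step. They prove the same $k^{-1/3}$ convergence rate for both notions. Their algorithm, however, passes a nonconvex quadratically constrained program to a general solver. They point to relaxations and approximations as a way to handle such programs, and they leave other fairness notions to future work.

This leaves open whether good stepwise-fair policies can be found efficiently at all. Hardness of exact optimization would not settle the matter, because a learner already accepts some loss of reward and some unfairness. We therefore ask how much of each an efficient algorithm must accept.

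The obstacle turns out to be Simpson's paradox. Consider two scenarios for one time step. In the first, the groups have qualification rates $(0.8,0.2)$ and everybody is accepted. In the second, the rates are $(0.2,0.8)$ and everybody is rejected. Both satisfy EqOpt. If half of each group is in each scenario, the true positive rates are $0.8$ and $0.2$. A fair policy may therefore need to steer the whole population into the same scenario at the same time. We show that this coordination is computationally hard, and that its failure accounts exactly for the worst-case loss of efficient algorithms.

Our contributions are as follows.

1. **The exact frontier.** For every fairness notion in our class and every reward ratio $\rho$, we identify the optimal violation $\Phi(\rho)$ of polynomial-time algorithms (Theorem 4.1). The same frontier governs learning (Theorem 4.5).

2. **A dichotomy.** Reward regret and violation can both be made small efficiently if and only if the fair set is convex (Theorem 4.2). The hardness holds at constant accuracy, with qualification rates bounded away from zero.

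3. **Closed forms for EqOpt.** We compute the optimal approximation ratio under exact fairness, and the optimal violation at full reward (Theorems 4.3 and 4.4). For qualification rates in $[0.2,0.8]$ they are $8/15$ and $0.6$. For unrestricted rates they are $1/2$ and $1$, and here the lower bound needs only $\mathrm P\ne\mathrm{NP}$.

### 1.1 Related work

In static classification, DP and EqOpt are both linear constraints on a randomized classifier [1, 11]. Zhang et al. [19] study the dynamics created by myopic fair policies. Wen, Bastani and Topcu [18] give a linear program for cumulative versions of both notions in Markov decision processes (MDPs). They condition on qualification in the initial state, so the policy cannot affect the conditioning event. In [7], which is the closest work to ours, it can. Jabbari and Wang [12] compare fair and unconstrained optima in a sequential selection model, whereas we compare efficient algorithms with the fair optimum.

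Linear and convex constraints on occupancy measures are well understood [4, 6], and the convex half of our dichotomy follows that approach. Akshay, Genest and Vyas [2] study constraints on the state distribution at all times. Hardness of approximation has recently been shown for entropy objectives [3] and for stationary policies under subprocess constraints [9]. We know of no earlier matching upper and lower bounds for stepwise fairness.

Our reduction builds on several known ideas. Testing one action sequence against a random clause comes from work on unobservable MDPs [15, 16]. In our setting the policy sees the constraint being tested, and fairness is what forces consistency. Reducing a claim about a polynomial one variable at a time comes from the sum-check protocol [14]. Gupta, Guruswami and Singhal [10] traverse a tensor code recursively to decode a noisy stream in small space. Their decoder is randomized, while our construction must work against a policy that sees the entire memory. Extracting short lists of labels is standard in reductions from Label Cover [8].

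## 2 Preliminaries

There are two groups $\vartheta\in\{\alpha,\beta\}$ with proportions $p=(p_\alpha,p_\beta)$. An individual has a feature $x$ in a finite set $\mathcal X$ and a hidden qualification $y\in\{0,1\}$, and receives a decision $a\in\{0,1\}$. Distances are in the maximum norm unless stated otherwise.

### 2.1 Sequential setting

An instance specifies a horizon $H$ and the following for each group:

- the law of $x_1$;
- a probability $\lambda^\vartheta(x)$, with $y_h\sim\mathrm{Ber}(\lambda^\vartheta(x_h))$ drawn afresh given $x_h$;
- a time-invariant kernel $p^\vartheta(x_{h+1}\mid x_h,y_h,a_h)$;
- a mean reward $r^\vartheta(x,y,a)$, with rewards in $[0,1]$.

All data are rational. The size $N$ of the instance is $H$ plus the length of these tables. A policy $\pi$ consists of rules $\pi_h^\vartheta(a\mid x)$. We write $V(\pi)$ for its expected total reward on a random individual.

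**Remark 2.1.** This is the form of the FICO model in [7], and it includes all fully observed models. Averaging out $y$ gives an ordinary MDP on $\mathcal X$, so the unconstrained problem is easy and any hardness is due to fairness. Our lower bounds also apply to the larger class of partially observed models in [7].

The *base rate* of a group at step $h$ is $\mathbb P(y_h=1)$. Fix an interval $I=[c_0,c_1]$ with rational endpoints $0<c_0\le c_1\le1$. An instance is *$I$-bounded* if $\mathbb P(y_1=1)$ and all the probabilities $\mathbb P(y_{h+1}=1\mid x_h,y_h,a_h)$ lie in $I$, for both groups. Every base rate of every policy then lies in $I$. Instances are $I$-bounded throughout, except in Theorem 4.4.

### 2.2 Fair policies

The *confusion matrix* $m_h^\vartheta$ is the law of $(y_h,a_h)$ in group $\vartheta$, and $m_h=(m_h^\alpha,m_h^\beta)$. Let $\mathcal M$ be the set of laws on $\{0,1\}^2$ with base rate in $I$.

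**Definition 2.1.** A *fairness notion* is a continuous function $g:\mathcal M^2\to[0,1]$ that vanishes when its two arguments are equal, and whose *fair set* $F=\{g=0\}$ has a dense subset of rational points.

For DP, $g$ is the absolute difference of the acceptance rates. For EqOpt, it is the absolute difference of the true positive rates. Equal accuracy and, when $c_1<1$, equalized odds are further examples. We write $\operatorname{osc}(\delta)$ for the largest change of $g$ between two points at distance at most $\delta$.

A policy is *fair* if $m_h\in F$ for all $h$. Let $\mathrm{OPT}$ be the largest reward of a fair policy. Guarantees are required only when a fair policy exists, which is always the case for DP and EqOpt. We measure a policy by
$$
\mathcal R_{\rm reg}=\frac{\mathrm{OPT}-V(\pi)}{H},\qquad 
\mathcal C_{\rm avg}=\frac1H\sum_{h=1}^H g(m_h),\qquad 
\mathcal C_{\max}=\max_h g(m_h).
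$$
The first two are the criteria of [7].

### 2.3 Episodic RL protocol

A *planner* receives the instance and outputs a policy. A *learner* knows only $\mathcal X$, $H$, $p$, $I$ and $g$. In each episode it chooses a policy and sees one trajectory from each group. As in [7], the training trajectories include the qualifications.

## 3 Algorithm

The algorithm divides each group at random. A fraction $\kappa^\vartheta$ follows the solution of a convex relaxation. The remaining individuals form a *reserve*, whose decisions are used only to restore fairness. The algorithm uses a polytope $K\supseteq F$, a finite set $\mathcal G\subseteq[0,1]^2$ and a finite table, all specified in Section 4.1.

**Step 1: relaxation.** Let $\bar p^\vartheta$ be the kernel with $y$ averaged out. Occupancy measures are the nonnegative solutions of
$$
\sum_a o_1^\vartheta(x,a)=\mathbb P(x_1=x\mid\vartheta),\qquad 
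\sum_a o_{h+1}^\vartheta(x',a)=\sum_{x,a}o_h^\vartheta(x,a)\,\bar p^\vartheta(x'\mid x,a).
$$
Each solution is realized by the policy $\pi_h^\vartheta(a\mid x)\propto o_h^\vartheta(x,a)$. The reward and the confusion matrices are linear in $o$. Maximize the reward subject to $m_h\in K$ for all $h$. Let $W=(W^\alpha,W^\beta)$ be the contributions of the two groups to the optimal value.

**Step 2: sizes of the reserves.** Choose $\kappa\in\mathcal G$ to maximize $\kappa\cdot W$.

**Step 3: decisions for the reserves.** For $h=1,\dots,H$, compute the base rates $\nu_h\in I^2$ of the two reserves, given their earlier decisions. Look up acceptance probabilities $b_h\in[0,1]^2$ from $(\kappa,m_h,\nu_h)$. Accept each member of reserve $\vartheta$ with probability $b_h^\vartheta$, regardless of their feature.

**Step 4: output.** In each group, mix the occupancy measures of Steps 1 and 3 with weights $\kappa^\vartheta$ and $1-\kappa^\vartheta$. Return the policy that realizes the mixture.

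## 4 Theoretical Analysis

### 4.1 Choice of the quantities

For $\kappa,b\in[0,1]^2$, $m\in\mathcal M^2$ and $\nu\in I^2$, define a pair of confusion matrices by
$$
\operatorname{Mix}(\kappa,m,\nu,b)^\vartheta=\kappa^\vartheta m^\vartheta+(1-\kappa^\vartheta)\,\mathrm{Ber}(\nu^\vartheta)\otimes\mathrm{Ber}(b^\vartheta).
$$
This map is $1$-Lipschitz in $\kappa$ and $1$-Lipschitz in $(m,\nu)$.

**Definition 4.1 (Frontier).** With $w$ ranging over probability vectors on the two groups, let
$$
\Gamma(\kappa)=\max_{m\in\operatorname{conv}F,\ \nu\in I^2}\ \min_{b\in[0,1]^2}\ g\big(\operatorname{Mix}(\kappa,m,\nu,b)\big),
\qquad
\Phi(\rho)=\sup_w\ \min_{\kappa:\ w\cdot\kappa\ge\rho}\Gamma(\kappa).
$$

Thus $\Gamma(\kappa)$ is the worst violation that the reserves can fail to remove. The vector $w$ describes how the reward is shared between the groups.

**Lemma 4.1.** We have $|\Gamma(\kappa)-\Gamma(\kappa')|\le\operatorname{osc}(\|\kappa-\kappa'\|)$. The function $\Phi$ is nondecreasing and left-continuous on $(0,1]$, and $\Phi(1)=\max_{\operatorname{conv}F}g$.

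Given $\rho$ and a tolerance $\eta>0$, take $\delta$ to be the reciprocal of an integer with $\delta+\operatorname{osc}(4\delta)\le\eta/2$.

**Choice of $K$.** Take a rational polytope that contains the $\delta$-neighborhood of $\operatorname{conv}F$ and lies in its $2\delta$-neighborhood.

**Choice of $\mathcal G$.** Take the points $\kappa$ of the $\delta$-grid on $[0,1]^2$ with $\Gamma(\kappa)\le\Phi(\rho)+\eta/2$.

**Choice of the table.** Fix a finite $\delta$-net of $\operatorname{conv}F\times I^2$. For each $\kappa\in\mathcal G$ and each net point $(m,\nu)$, store a rational $b$ with $g(\operatorname{Mix}(\kappa,m,\nu,b))\le\Gamma(\kappa)+\delta$. A lookup uses the nearest net point.

These objects depend on $g$, $\rho$ and $\eta$, but not on the instance.

### 4.2 Main theorems

Most of our lower bounds use the hypothesis of Feige's set cover theorem [8]. It is implied by the Exponential Time Hypothesis (ETH).

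**Assumption 4.1.** $\mathrm{NP}\not\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$.

**The frontier.** Our main result is that the algorithm of Section 3 is optimal for every fairness notion and every reward level.

**Theorem 4.1.** Fix a fairness notion $g$, a ratio $\rho\in(0,1]$ and $\eta>0$.

(a) The algorithm runs in polynomial time and guarantees $V\ge\rho\,\mathrm{OPT}$ and $\mathcal C_{\max}\le\Phi(\rho)+\eta$.

(b) Under Assumption 4.1, there is $\rho'<\rho$ such that no polynomial-time planner guarantees $V\ge\rho'\,\mathrm{OPT}$ and $\mathcal C_{\max}\le\Phi(\rho)-\eta$, even on instances with $\mathrm{OPT}=H$. Under ETH, time $\exp(N^{o(1/\log\log N)})$ does not suffice either.

**The dichotomy.** At full reward, the lower bound holds for the average violation as well.

**Theorem 4.2.** Fix a fairness notion $g$ and $\eta>0$.

(a) If $F$ is convex, a polynomial-time planner guarantees $\mathcal R_{\rm reg}\le0$ and $\mathcal C_{\max}\le\eta$. If $F$ is a rational polytope, as it is for DP, an optimal fair policy can be computed in polynomial time.

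(b) If $F$ is not convex, then $\Phi(1)>0$. Under Assumption 4.1, there is $\varepsilon>0$ such that no polynomial-time planner guarantees $\mathcal R_{\rm reg}\le\varepsilon$ and $\mathcal C_{\rm avg}\le\Phi(1)-\eta$.

**Equalized opportunity.** For EqOpt, the two ends of the frontier depend only on $c=c_0/c_1$. Define
$$
\rho^*(c)=\begin{cases}\dfrac1{2(1-c^2)},& c\le 1/2,\\[3mm] \dfrac{2c}{1+c},& c\ge1/2.\end{cases}
$$

**Theorem 4.3.** For EqOpt, $\Phi(1)=\frac{1-c}{1+c}$, and $\Phi(\rho)=0$ if and only if $\rho\le\rho^*(c)$. Moreover:

(a) For each $\rho<\rho^*(c)$, a polynomial-time planner returns an exactly fair policy with $V\ge\rho\,\mathrm{OPT}$.

(b) For each $\rho\in(\rho^*(c),1]$, under Assumption 4.1, there is $\varepsilon>0$ such that no polynomial-time planner guarantees $V\ge\rho\,\mathrm{OPT}$ and $\mathcal C_{\max}\le\varepsilon$.

Without a bound on the base rates, the frontier becomes a single jump. Note that every policy has $\mathcal C_{\max}\le1$.

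**Theorem 4.4.** Consider EqOpt on instances whose base rates are positive under every policy.

(a) A polynomial-time planner returns an exactly fair policy with $V\ge\mathrm{OPT}/2$.

(b) Unless $\mathrm P=\mathrm{NP}$, there is no $\eta>0$ for which a polynomial-time planner guarantees $V\ge(1/2+\eta)\mathrm{OPT}$ and $\mathcal C_{\max}\le1-\eta$.

**Learning.** Unknown dynamics do not change the frontier.

**Theorem 4.5.** (a) Fix $g$, $\rho$ and $\eta$. There is a learner that uses $\mathrm{poly}(|\mathcal X|,H,1/\varepsilon,\log(1/\zeta))$ episodes and time and, with probability at least $1-\zeta$, outputs a policy with $V\ge\rho\,\mathrm{OPT}-\varepsilon$ and $\mathcal C_{\max}\le\Phi(\rho)+\eta$.

(b) All the lower bounds above hold for learners that succeed with probability $2/3$, under the randomized versions of their hypotheses. In particular, if $F$ is not convex, no learner with polynomial time per episode guarantees $\mathcal R_{\rm reg},\mathcal C_{\rm avg}\le\mathrm{poly}(N)\,k^{-\gamma}$ in episode $k$, for any $\gamma>0$.

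### 4.3 The reduction

The lower bounds for $I$-bounded instances come from one lemma. On a satisfiable formula, the population can be coordinated perfectly. On an unsatisfiable one, every policy behaves like our algorithm on a worst-case solution of the relaxation.

**Lemma 4.2.** Fix $g$, positive rational proportions $p$, a number $\delta\in(0,1)$, and targets $(m_j,\nu_j)\in\operatorname{conv}F\times I^2$ for $j=1,\dots,J$. A 3SAT formula of length $n$ can be mapped in time $n^{O(\log\log n)}$ to an $I$-bounded instance with proportions $p$ and the following properties. All but at most $\delta H$ of its steps are grouped into *rounds* of $J$ steps.

(a) If the formula is satisfiable, some fair policy has $V=H$.

(b) Otherwise, for every policy one can assign a vector $\kappa\in[0,1]^2$ to each round so that:

- $V\le H\,(\delta+\mathbb E[p\cdot\kappa])$, where the expectation is over a uniformly random round;
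- in all but a $\delta$ fraction of the rounds, for every $j$, the confusion matrices at the $j$-th step are within $\delta$ of $\operatorname{Mix}(\kappa,m_j,\nu_j,b)$ for some $b$.

Each individual carries one constraint of a hard instance, and the policy assigns labels to its variables. The difficulty is to make different individuals use the same labels. We cannot test one variable per step, since that step would concern a vanishing part of the population and constant slack would hide any disagreement. Instead, every individual must reproduce an entire encoding of the global assignment, in a way that is tied to their own labels. The encoding is chosen so that this takes only $O(\log n\log\log n)$ bits of state. All proofs are in Appendix A.

## 5 Discussion

### 5.1 Other fairness notions

DP and equal accuracy are linear in the confusion matrices, so they are tractable. EqOpt and equalized odds are nonconvex whenever $c_0<c_1$, as the example in the introduction shows with rates $c_0$ and $c_1$. Both become linear when $c_0=c_1$. Their difficulty comes from the policy's influence on who is qualified.

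### 5.2 Scope of the results

The lower bounds are worst-case. The analysis in [7] assumes that every transition probability is at least a universal constant $C$, which limits the number of states to $1/C$. We let the state space grow, and we keep the consequence of that assumption that base rates are bounded below. Our hard instances retain information for a long time, so rapidly mixing populations may be easier. Theorem 4.5(a) concerns the output policy and makes no claim about fairness during exploration.

### 5.3 Open questions

We do not know whether Assumption 4.1 can be replaced by $\mathrm P\ne\mathrm{NP}$ for $I$-bounded instances. It also remains to determine the frontier for $\mathcal C_{\rm avg}$ when $\rho<1$.

## A Omitted Proofs

We use the hardness of Label Cover. The following form is obtained by applying parallel repetition [17] to the clause–variable game for the regular version [8] of the PCP theorem [5].

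**Theorem A.1 ([5, 8, 17]).** For every $\gamma>0$ there are a finite alphabet $\Sigma$ and a polynomial-time map from 3SAT formulas to simple biregular bipartite graphs $(\mathcal U,\mathcal V,E)$, with a function $\psi_{uv}:\Sigma\to\Sigma$ on each edge, such that the following holds. If the formula is satisfiable, some labeling $\ell$ of the vertices has $\psi_{uv}(\ell(u))=\ell(v)$ on every edge. Otherwise, no labeling satisfies more than a $\gamma$ fraction of the edges.

### A.1 Proof of Lemma 4.1

The bound on $\Gamma$ holds because $\operatorname{Mix}$ is $1$-Lipschitz in $\kappa$. For fixed $w$, the function $\Phi_w(\rho)=\min_{w\cdot\kappa\ge\rho}\Gamma(\kappa)$ is nondecreasing. If $\rho_i\uparrow\rho$, a subsequence of the minimizers for $\rho_i$ converges to a point that is feasible for $\rho$. Hence $\Phi_w$ is left-continuous. Exchanging two suprema gives $\sup_{\rho'<\rho}\Phi(\rho')=\Phi(\rho)$.

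For $\rho=1$, the point $\kappa=(1,1)$ is feasible for every $w$. It is the only feasible point when both entries of $w$ are positive. Thus $\Phi(1)=\Gamma(1,1)=\max_{\operatorname{conv}F}g$. ∎

### A.2 Proof of Lemma 4.2

**Parameters.** Fix an integer $L\ge(32J/\delta^2)^2$ and apply Theorem A.1 with $\gamma=L^{-3}$. Let $d=\lceil\log_2(|\mathcal U|+|\mathcal V|)\rceil$, and let $q$ be the least prime above $\max\{L^2d,|\Sigma|\}$. Then $d$ and $q$ are $O(\log n)$. Identify the vertices with distinct points of $\{0,1\}^d$, and identify $\Sigma$ with a subset of $\mathbb F_q$.

The set $\mathcal M^2$ has dimension at most six, so by Carathéodory's theorem each $m_j$ is a convex combination of at most seven points of $F$. Replace these points by rational points of $F$ within distance $1/L$, and round the weights to multiples of $1/q$ that sum to one. This gives rational pairs $m_{j,\omega}\in F$, indexed by $\omega\in\mathbb F_q$, whose average $\bar m_j$ satisfies
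$$
\|\bar m_j-m_j\|\le 1/L+7/q\le 8/L. \tag{1}
$$
Also fix a rational $\nu_j'\in I^2$ within $1/L$ of $\nu_j$.

**Runs on a tree.** Consider the $q$-ary tree whose nodes are the strings over $\mathbb F_q$ of length at most $d$. Let $v$ be a vertex on either side of the graph, and let $\sigma\in\Sigma$. A *run from $(v,\sigma)$* assigns a value $z_\tau\in\mathbb F_q$ to each node and a slope $e_\tau\in\mathbb F_q$ to each internal node, such that
$$
z_\emptyset=\sigma,\qquad z_{\tau s}=z_\tau+e_\tau\,(s-v_{i+1})\quad\text{for } |\tau|=i<d,\ s\in\mathbb F_q .
$$
The slopes may be chosen freely, and they determine the values.

**Lemma A.1.** (a) For every labeling $\ell$ there is a function $f:\mathbb F_q^d\to\mathbb F_q$ such that each vertex $v$ has a run from $(v,\ell(v))$ with $z_t=f(t)$ at every leaf $t$.

(b) Let $\tilde f:\mathbb F_q^d\to\mathbb F_q$ be any function and $v$ any vertex. Fewer than $L$ labels $\sigma$ admit a run from $(v,\sigma)$ that agrees with $\tilde f$ on at least a $2/L$ fraction of the leaves.

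*Proof.* (a) Let $f$ be a multilinear polynomial with $f(v)=\ell(v)$ at every vertex. For $|\tau|=i$, put $z_\tau=f(\tau,v_{i+1},\dots,v_d)$. This is a run because $f$ is affine in each variable.

(b) Take two runs from $v$ with different labels. If they differ at a node $\tau$, their difference at $\tau s$ is an affine function of $s$ that is nonzero at $s=v_{i+1}$. They therefore agree at no more than one child of $\tau$. By induction, they differ on at least a $(1-1/q)^d\ge1-d/q$ fraction of the leaves.

Suppose that $L$ labels had runs as in the statement. The sets of leaves on which these runs agree with $\tilde f$ would each have measure at least $2/L$. Their pairwise intersections would have measure at most $d/q<L^{-2}$. Their union would then have measure at least $2-\binom L2L^{-2}>1$, which is impossible. ∎

**The instance.** An individual of either group starts with a uniformly random edge $(u,v)$ and with the status *on track*. The reward is $1$ at each step that the individual begins on track, and $0$ otherwise. There are two kinds of steps.

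*Choice steps.* The decision maker enters a label or a field element through $\lceil\log_2q\rceil$ consecutive binary decisions, which are decoded by a fixed surjection. At these steps everybody has $\lambda=c_0$, and no status changes. The first item entered is a label $\sigma\in\Sigma$. The process then traverses the tree depth first. On first reaching an internal node, the decision maker enters two slopes. One belongs to a run $z$ from $(u,\sigma)$, and the other to a run $z'$ from $(v,\psi_{uv}(\sigma))$. This happens whatever the individual's status.

*Test steps.* At a leaf $t$, let $Z_t=(z_t,z_t')$. The process performs one round of $J$ steps for each $\xi=(\xi_0,\xi_1,\xi_2)\in\mathbb F_q^3$. In this round the individual's symbol is
$$
\omega=\omega_\xi(Z_t)=\xi_0+\xi_1z_t+\xi_2z_t'.
$$
The $j$-th step of the round treats an individual of group $\vartheta$ as follows.

- If the individual is on track, a pair $(y,a^\circ)$ is drawn from $m^\vartheta_{j,\omega}$, and the *recommendation* $a^\circ$ is shown. Formally, the transition draws $a^\circ$ from its marginal and writes it into the feature, and $\lambda$ is the conditional probability of $y=1$ given $a^\circ$. A decision $a\ne a^\circ$ puts the individual off track at all later steps.
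- If the individual is off track, then $\lambda=\nu_j'^{\,\vartheta}$.

The feature stores the clock, the edge, $\sigma$, the status, the current recommendation and any partly entered item. It also stores the slopes on the path from the root to the current node, and no other slopes. These data determine $Z_t$. Since the clock is part of the feature, the kernel is time-invariant. After the last step, the feature becomes absorbing with $\lambda=c_0$.

From any state and action, the next qualification equals $1$ with probability $c_0$, or $\nu_j'^{\,\vartheta}$, or the base rate of some $m^\vartheta_{j,\omega}$. The instance is therefore $I$-bounded. It has $Jq^{d+3}$ test steps and at most $q^{d+1}\le\delta H$ choice steps. Finally, $|\mathcal X|\le H|E|\,q^{2d+O(1)}$, so it can be written down in time $n^{O(\log\log n)}$.

**Satisfiable formulas.** Let $\ell$ satisfy every edge. The policy enters $\ell(u)$, enters the slopes from Lemma A.1(a), and follows every recommendation. Its decisions depend only on the feature. Everybody stays on track, so $V=H$.

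At a choice step the two groups have the same confusion matrix, so the step is fair. At a leaf, every individual of both groups has $Z_t=(f(t),f(t))$ and hence the same symbol $\omega$. The pair of confusion matrices at a test step is therefore $m_{j,\omega}\in F$. This proves (a).

**Unsatisfiable formulas: collisions are rare.** Fix any policy and one group, and drop the group superscript. Let $Z$ and $\tilde Z$ be the leaf values of two independent individuals of this group. We claim that, for a uniformly random leaf $t$,
$$
\mathbb E_t\,\mathbb P(Z_t=\tilde Z_t)\le 3/L. \tag{2}
$$

Condition on all of $\tilde Z$. Apply Lemma A.1(b) to its first coordinate at each $u\in\mathcal U$, and to its second coordinate at each $v\in\mathcal V$. This gives lists $\Lambda(u)$ and $\Lambda(v)$ of fewer than $L$ labels. Call an edge *listed* if $\psi_{uv}(\sigma)\in\Lambda(v)$ for some $\sigma\in\Lambda(u)$.

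Choosing a uniformly random label from each nonempty list satisfies each listed edge with probability at least $L^{-2}$. Hence at most a fraction $L^2\gamma=1/L$ of the edges is listed. The first individual's edge is uniform and independent of $\tilde Z$. If it is not listed, then whatever the policy enters, one of the two runs starts from a label outside its list. In that case $Z_t=\tilde Z_t$ on less than a $2/L$ fraction of the leaves. This proves (2).

**Unsatisfiable formulas: the confusion matrices.** Let $A_t$ be the event that the individual is on track at the first step of leaf $t$. Put
$$
\kappa_t=\mathbb P(A_t),\qquad \mu_t(Z)=\mathbb P(A_t,\ Z_t=Z)\quad\text{for } Z\in\mathbb F_q^2 .
$$
Let $D_t$ be the probability that the individual's first overruled recommendation occurs at leaf $t$. Then $\sum_tD_t\le1$, so $\mathbb E_tD_t\le q^{-d}\le1/L$.

Consider step $j$ of round $(t,\xi)$. Outside $A_t$, the qualification is $\mathrm{Ber}(\nu_j')$ and is independent of the decision. Let $b$ be the probability of acceptance conditioned on the complement of $A_t$, chosen arbitrarily if $\kappa_t=1$.

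On $A_t$, consider the pair $(y,a^\circ)\sim m_{j,\omega_\xi(Z_t)}$. For an individual who has gone off track since the leaf began, draw such a pair for the analysis only. This pair equals the actual $(y,a)$ unless a recommendation is overruled at leaf $t$. The confusion matrix is therefore within $D_t$ of
$$
\sum_Z\mu_t(Z)\,m_{j,\omega_\xi(Z)}+(1-\kappa_t)\,\mathrm{Ber}(\nu_j')\otimes\mathrm{Ber}(b). \tag{3}
$$

The weights $\mu_t$ do not depend on $\xi$. For uniform $\xi$, the symbols $\omega_\xi(Z)$ are uniform and pairwise independent over distinct $Z$. Hence each of the four entries $(y,a)$ satisfies
$$
\mathbb E_\xi\Big(\sum_Z\mu_t(Z)\big(m_{j,\omega_\xi(Z)}(y,a)-\bar m_j(y,a)\big)\Big)^2\le\sum_Z\mu_t(Z)^2\le\mathbb P(Z_t=\tilde Z_t). \tag{4}
$$
Combine (1)–(4) with the Cauchy–Schwarz inequality. Averaged over rounds, the distance from this group's confusion matrix at step $j$ to $\kappa_tm_j+(1-\kappa_t)\mathrm{Ber}(\nu_j)\otimes\mathrm{Ber}(b)$ is at most
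$$
1/L+4\sqrt{3/L}+8/L\le16/\sqrt L .
$$

Assign $\kappa=(\kappa_t^\alpha,\kappa_t^\beta)$ to every round of leaf $t$. Sum the last bound over the two groups and the $J$ steps, and apply Markov's inequality. The fraction of rounds in which some distance exceeds $\delta$ is at most $32J/(\delta\sqrt L)\le\delta$.

Nobody returns to being on track, so each step of a round earns at most $p\cdot\kappa$. The choice steps earn at most $\delta H$ in total. This proves (b). ∎

### A.3 Proof of Theorem 4.1

**(a)** The optimal fair policy is feasible in Step 1, so $W^\alpha+W^\beta\ge\mathrm{OPT}$. Let $w$ be the probability vector proportional to $W$, chosen arbitrarily if $W=0$. Some $\kappa$ has $w\cdot\kappa\ge\rho$ and $\Gamma(\kappa)\le\Phi(\rho)$. By Lemma 4.1, rounding its entries up to the grid gives a point of $\mathcal G$. The reserves earn nonnegative reward, so the $\kappa$ chosen in Step 2 gives $V\ge\kappa\cdot W\ge\rho\,\mathrm{OPT}$.

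At step $h$, the output has confusion matrices $\operatorname{Mix}(\kappa,m_h,\nu_h,b_h)$, where $m_h$ comes from Step 1. The pair $(m_h,\nu_h)$ is within $3\delta$ of the net point used in the lookup. The violation is therefore at most
$$
\Gamma(\kappa)+\delta+\operatorname{osc}(3\delta)\le\Phi(\rho)+\eta .
$$
The linear program has polynomial size. The numbers $b_h$ come from a fixed finite set, so Step 3 uses numbers of polynomial length.

**(b)** By Lemma 4.1, there are $\rho_0\in(0,\rho)$ and $w$ such that $\Gamma>\Phi(\rho)-\eta/2$ on the set $Q=\{\kappa:w\cdot\kappa\ge\rho_0\}$. Put $\Delta=(\rho-\rho_0)/5$, and choose:

- a rational $\rho'\in[\rho_0+4\Delta,\rho)$;
- positive rational proportions $p$ with $\|p-w\|_1\le\Delta$;
- $\delta\in(0,\Delta]$ with $\operatorname{osc}(2\delta)\le\eta/4$;
- a $\delta$-net $\kappa_1,\dots,\kappa_J\in Q$ of $Q$, and for each $j$ a pair $(m_j,\nu_j)$ attaining the maximum in $\Gamma(\kappa_j)$.

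Apply Lemma 4.2 with these data. Suppose that the formula is unsatisfiable and that a policy has $V\ge\rho'H$. Then
$$
\mathbb E[w\cdot\kappa]\ge\rho'-\delta-\Delta\ge\rho_0+2\Delta .
$$
So at least a fraction $2\Delta>\delta$ of the rounds has $\kappa\in Q$, and one of these rounds satisfies the approximation in Lemma 4.2(b). Choose $j$ with $\|\kappa-\kappa_j\|\le\delta$. At step $j$ of this round, the confusion matrices are within $2\delta$ of $\operatorname{Mix}(\kappa_j,m_j,\nu_j,b)$ for some $b$. At that point $g\ge\Gamma(\kappa_j)$. Hence
$$
\mathcal C_{\max}>\Phi(\rho)-3\eta/4 .
$$

If the formula is satisfiable, then $\mathrm{OPT}=H$. A planner with the stated guarantee then returns a policy with $V\ge\rho'H$ and $\mathcal C_{\max}\le\Phi(\rho)-\eta$.

Given a policy, we can compute its reward and confusion matrices exactly. We can also compute $g$ to within $\eta/10$ from a finite table. Running the planner for its allotted time and checking its output therefore decides 3SAT. Since $N\le n^{O(\log\log n)}$, a polynomial-time planner contradicts Assumption 4.1. A planner with time $\exp(N^{o(1/\log\log N)})$ would decide 3SAT in time $\exp(n^{o(1)})$, which contradicts ETH. ∎

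### A.4 Proof of Theorem 4.2

By Lemma 4.1, $\Phi(1)=0$ if and only if $\operatorname{conv}F\subseteq F$. The first claim of (a) is then Theorem 4.1(a) with $\rho=1$. For the second claim, run Step 1 alone with $K=F$.

For (b), apply Lemma 4.2 with $J=1$, $p=(1/2,1/2)$, $\delta=\varepsilon$ a small rational, any $\nu_1$, and a target $m_1$ with $g(m_1)=\Phi(1)$. Suppose that the formula is unsatisfiable and $V\ge(1-\varepsilon)H$. Then
$$
\mathbb E\big[(1-\kappa^\alpha)+(1-\kappa^\beta)\big]\le4\varepsilon .
$$
Both entries of $\kappa$ are therefore at least $1-\sqrt\varepsilon$ in all but a $4\sqrt\varepsilon$ fraction of the rounds. It follows that the confusion matrices are within $\varepsilon+\sqrt\varepsilon$ of $m_1$ on at least a fraction $1-2\varepsilon-4\sqrt\varepsilon$ of all steps. For small $\varepsilon$, this gives $\mathcal C_{\rm avg}>\Phi(1)-\eta/2$. As in Section A.3, a planner with the stated guarantee would decide 3SAT. ∎

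### A.5 Proof of Theorem 4.3

**A formula for $\Gamma$.** Let $\varphi(z)=z/(z+c(1-z))$, which is increasing and concave on $[0,1]$. We claim that
$$
\Gamma(\kappa)=\max_{s\in[0,1]}\Big[\varphi(\kappa^\alpha s)+\varphi\big(\kappa^\beta(1-s)\big)-1\Big]_+ . \tag{5}
$$

Write $\mathrm{TP}^\vartheta=m^\vartheta(y=1,a=1)$ and $\mathrm{FN}^\vartheta=m^\vartheta(y=1,a=0)$. Let $K_0$ be the set of $m\in\mathcal M^2$ for which some $s\in[0,1]$ satisfies
$$
c_0s\le\mathrm{TP}^\vartheta\le c_1s,\qquad c_0(1-s)\le\mathrm{FN}^\vartheta\le c_1(1-s)\qquad(\vartheta=\alpha,\beta).
$$
This is a rational polytope. It contains $F$, as one sees by taking $s$ to be the common true positive rate. Hence it contains $\operatorname{conv}F$.

Fix $m\in K_0$ and $\nu\in I^2$. As $b^\vartheta$ varies, the true positive rate of group $\vartheta$ in $\operatorname{Mix}(\kappa,m,\nu,b)$ sweeps an interval $[T_-^\vartheta,T_+^\vartheta]$. Dropping the superscript, we have
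$$
T_-=\frac{\kappa\,\mathrm{TP}}{\kappa\,\mathrm{TP}+\kappa\,\mathrm{FN}+(1-\kappa)\nu}\le\varphi(\kappa s),\qquad
1-T_+=\frac{\kappa\,\mathrm{FN}}{\kappa\,\mathrm{TP}+\kappa\,\mathrm{FN}+(1-\kappa)\nu}\le\varphi\big(\kappa(1-s)\big). \tag{6}
$$
The minimum of $g$ over $b$ is the distance between the two intervals, namely $\max\{0,\,T_-^\alpha-T_+^\beta,\,T_-^\beta-T_+^\alpha\}$. By (6), this is at most the right side of (5). For the last of the three terms, exchange $s$ and $1-s$.

For the reverse inequality, let $m^+$ accept everybody and have base rates $(c_1,c_0)$. Let $m^-$ reject everybody and have base rates $(c_0,c_1)$. Both lie in $F$. For $m=sm^++(1-s)m^-$ and $\nu=(c_0,c_0)$,
$$
T_-^\alpha-T_+^\beta=\varphi(\kappa^\alpha s)+\varphi\big(\kappa^\beta(1-s)\big)-1. \tag{7}
$$
This proves (5). By concavity, $\Phi(1)=\Gamma(1,1)=2\varphi(1/2)-1=\frac{1-c}{1+c}$.

**The zero set of $\Gamma$.** The inequality $\varphi(z_1)+\varphi(z_2)\le1$ is equivalent to $z_1z_2\le c^2(1-z_1)(1-z_2)$. Put
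$$
A=\sqrt{\kappa^\alpha\kappa^\beta},\qquad B=\sqrt{(1-\kappa^\alpha)(1-\kappa^\beta)} .
$$
Substitute $z_1=\kappa^\alpha s$ and $z_2=\kappa^\beta(1-s)$, and divide by $s(1-s)$. We find that $\Gamma(\kappa)=0$ if and only if
$$
A^2\le c^2\inf_{0<s<1}\Big(1+B^2+(1-\kappa^\alpha)\tfrac{s}{1-s}+(1-\kappa^\beta)\tfrac{1-s}{s}\Big)=c^2(1+B)^2 .
$$

We have $\kappa^\alpha+\kappa^\beta=1+A^2-B^2$, and $A+B\le1$ by Cauchy–Schwarz. Conversely, any $A,B\ge0$ with $A+B\le1$ arise from the roots of $z^2-(1+A^2-B^2)z+A^2$. These roots are real because the discriminant is $((1-A)^2-B^2)((1+A)^2-B^2)\ge0$. They lie in $[0,1]$ because the polynomial is nonnegative at $0$ and $1$ and has its vertex in $[0,1]$.

To maximize $\kappa^\alpha+\kappa^\beta$ on the zero set, we therefore take $A=\min\{c(1+B),\,1-B\}$ and optimize over $B$. Let $B_0=\frac{1-c}{1+c}$.

- For $B\ge B_0$, the sum is $2-2B$, which is decreasing.
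- For $B\le B_0$, the sum is $1+c^2(1+B)^2-B^2$. When $c<1$, this concave function peaks at $B=c^2/(1-c^2)$, which is at most $B_0$ exactly when $c\le1/2$. When $c=1$, we have $B_0=0$.

The maximum is thus $1/(1-c^2)$ for $c\le1/2$, and $2-2B_0=4c/(1+c)$ for $c\ge1/2$. In both cases it equals $2\rho^*(c)$.

Let $\kappa^*$ be a maximizer. By (5), $\Gamma$ is symmetric. Given $w$, assign the larger entry of $\kappa^*$ to the group of larger weight. Then $w\cdot\kappa^*\ge\rho^*(c)$, so $\Phi(\rho^*(c))=0$. For $\rho>\rho^*(c)$, the choice $w=(1/2,1/2)$ gives $\Phi(\rho)>0$. Part (b) now follows from Theorem 4.1(b) with $\eta=\varepsilon=\Phi(\rho)/2$.

**Exact fairness.** By (5), $\Gamma$ is nondecreasing in each entry. For $\rho<\rho^*(c)$, we can therefore round $\kappa^*$ down to a rational $\kappa$ with $\Gamma(\kappa)=0$ and mean entry at least $\rho$. Run Step 1 with $K=K_0$, and give the larger entry of $\kappa$ to the group with larger $W^\vartheta$. The reward is then at least $\rho\,\mathrm{OPT}$, whatever the reserves do.

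The bound (6) holds on all of $K_0$. So at each step $h$, the two intervals computed with $\nu=(c_0,c_0)$ intersect. Let $T_h$ be the larger of their left endpoints. This number depends only on $\kappa$ and the solution of Step 1. By (6), the intervals grow with $\nu$, so $T_h$ also lies in both intervals for the actual base rates of the reserves.

In Step 3, let each nonempty reserve supply the true positive mass that brings its group's rate to exactly $T_h$. To do so, accept features in a fixed order, splitting the mass of at most one feature. The resulting policy is exactly fair.

The required mass is an affine function of the reserve's current law. Each update of that law is therefore affine, with coefficients of polynomial length formed from the input, $\kappa$ and the solution of Step 1. Bit lengths grow additively in $h$, and the running time is polynomial. This proves (a). ∎

### A.6 Proof of Theorem 4.4

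**(a)** Compute an unconstrained optimal policy for each group. Keep it for the group that contributes more reward. At step $h$, accept each member of the other group with probability equal to the first group's true positive rate. This policy is fair and earns at least half of the unconstrained optimum.

**(b)** We may assume that $\eta\in(0,1/2)$ is rational. Take $I=[c,1]$ with a rational $c$ so small that $2\varphi(\eta/2)-1>1-\eta/2$. Let $m^+$ and $m^-$ be as in Section A.5, and put $m=(m^++m^-)/2$.

Let $L$ be a large constant. Apply Theorem A.1 with $\gamma=1/L$, and fix a prime $q>\max\{L,|\Sigma|\}$. Set $m_\omega=m^+$ for $(q-1)/2$ elements $\omega\in\mathbb F_q$, and $m_\omega=m^-$ for the others. The average of the $m_\omega$ is within $1/L$ of $m$.

Since base rates may now be small, we can test one vertex at a time and omit the tree. The groups have equal proportions. An individual starts on track at a uniformly random $u\in\mathcal U$ and receives a label $\sigma$ through choice steps. Then, for each $v\in\mathcal V$, there are $L$ consecutive *blocks*. Each block has one test step for every $(\xi_0,\xi_1)\in\mathbb F_q^2$. At such a step:

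- If $u$ is not adjacent to $v$, then $y=0$ and the status does not change.
- If $u$ is adjacent to $v$, the individual is tested as in Section A.2. The symbol is $\omega=\xi_0+\xi_1\psi_{uv}(\sigma)$, the pairs are $m_\omega$, and the off-track base rate is $c$.

At one final step, everybody has $\lambda=c$ and those on track earn reward $1$. There are no other rewards.

The instance has polynomial size, and its base rates are positive under every policy. In a block for $v$, the true positive rates equal those of the population conditioned on adjacency to $v$. The conditional confusion matrices have base rates in $I$.

If the formula is satisfiable, enter a satisfying labeling, follow the recommendations, and accept everybody at the final step. All individuals adjacent to $v$ have the same symbol, so this policy is fair. Thus $\mathrm{OPT}=1$.

Suppose that the formula is unsatisfiable, and fix a policy and a group. Let $P_v$ be the law of $\psi_{uv}(\sigma)$ conditioned on adjacency to $v$. Label each $u$ at random as the policy does, and label each $v$ by a most likely value under $P_v$. By biregularity, the expected fraction of satisfied edges is $\mathbb E_v\max_zP_v(z)$. Hence
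$$
\mathbb E_v\sum_zP_v(z)^2\le\mathbb E_v\max_zP_v(z)\le1/L .
$$

For each block, define $\kappa$, $\mu$ and $D$ as for a leaf in Section A.2, but conditioned on adjacency to its vertex and with $\psi_{uv}(\sigma)$ in place of $Z_t$. The values of $D$ over the $L$ blocks of one vertex sum to at most $1$, so $D$ averages at most $1/L$. Now apply (3) and (4), using the last display in place of (2). Averaged over test steps, the distance from the conditional confusion matrices to $\operatorname{Mix}(\kappa,m,(c,c),b)$, for a suitable $b$ at each step, is $O(L^{-1/2})$ with an absolute constant.

Suppose that $V\ge1/2+\eta$. An individual who ends on track was on track in every block. By biregularity, $\kappa^\alpha+\kappa^\beta$ therefore averages at least $1+2\eta$ over the blocks. So at least an $\eta$ fraction of the blocks has $\kappa^\alpha+\kappa^\beta\ge1+\eta$, and in these blocks both entries of $\kappa$ are at least $\eta$.

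At some step of these blocks, the distance above is $O(L^{-1/2}/\eta)$. By (7) with $s=1/2$, the violation at this step is at least
$$
2\varphi(\eta/2)-1-\operatorname{osc}\big(O(L^{-1/2}/\eta)\big),
$$
which exceeds $1-\eta$ for large $L$. A planner with the stated guarantee would therefore decide 3SAT in polynomial time. ∎

### A.7 Proof of Theorem 4.5

**(a)** Let $\delta$ be as in Section 4.1, and put $\delta'=\min\{\delta,\varepsilon/(2H)\}$. We first build an estimated model in which every policy's confusion matrices and expected reward at each step are within $\delta'$ of their true values. We use the exploration scheme of Kearns and Singh [13], separately for each group.

Call $(x,a)$ *known* once it has been played $n_0$ times. Estimate the initial law from $n_0$ episodes. For each known pair, estimate $\bar p(\cdot\mid x,a)$, the mean reward and $\lambda(x)$ from their first $n_0$ samples. Fill in the other entries arbitrarily. By Hoeffding's inequality, a polynomial $n_0$ makes all these estimates accurate to $\delta'/(8H)$ with probability at least $1-\zeta/2$, where laws are compared in total variation.

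While the estimates are accurate, the true and estimated processes under any policy can be coupled to agree up to the first play of an unknown pair, except with probability $\delta'/8$. Use dynamic programming to look for a policy that plays an unknown pair with probability above $\delta'/2$ in the estimated model. As long as one exists, run it. Each such episode plays an unknown pair with true probability at least $\delta'/4$. There can be at most $2|\mathcal X|n_0$ such plays, so exploration ends after polynomially many episodes, except with probability $\zeta/2$.

When it ends, the coupled processes of any policy agree and use only known pairs with probability at least $1-5\delta'/8$. Adding the errors in $\lambda$ and in the rewards gives the required accuracy $\delta'$.

Now run the algorithm on the estimated model. The true optimal fair policy is feasible in Step 1, because $K$ contains the $\delta$-neighborhood of $F$. The true reward of the output is therefore at least
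$$
\rho(\mathrm{OPT}-H\delta')-H\delta'\ge\rho\,\mathrm{OPT}-\varepsilon .
$$
The estimated base rates of the reserves are within $\delta$ of $I$, so each lookup still uses a net point $(m,\nu)$ within distance $3\delta$. The true confusion matrices are then within $4\delta$ of $\operatorname{Mix}(\kappa,m,\nu,b_h)$. The violation is at most $\Gamma(\kappa)+\delta+\operatorname{osc}(4\delta)\le\Phi(\rho)+\eta$.

**(b)** Given an instance, we can simulate episodes for a learner and then check its policy as in Section A.3. Each reduction then gives a randomized algorithm for 3SAT with one-sided error. A learner with error $\mathrm{poly}(N)\,k^{-\gamma}$ reaches any constant accuracy after $\mathrm{poly}(N)$ episodes, so the reduction behind Theorem 4.2(b) rules it out when $F$ is not convex. ∎
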